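# Consistency of the rule-based variable priority via centering at the region mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic requirement for a variable importance score is that it vanish asymptotically for features having no bearing on the target. Lu and Ishwaran proved this for their rule-based Variable Priority (VarPro) score. Their argument rests on two uniform approximation lemmas, one of them a concentration bound for the random sizes of the regions. We give a short proof that needs neither. When a local average is centered at the mean of its own region, its error is a sum of independent mean-zero terms divided by a count for which a lower bound is already assumed. One variance calculation and the mean value theorem then finish the proof. The argument drops one of the original assumptions, allows more rules and gives a rate. It also applies to signal variables and to external estimators.

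## 1. Introduction

Variable importance is widely used to decide which features of a prediction problem deserve attention. Two well-known approaches, permutation importance [2] and knockoffs [3], compare the observed features with artificial ones. For permutation importance this can force a fitted model to extrapolate [7], and the resulting score can have an undesirable limit when features are dependent [1].

Lu and Ishwaran [8] proposed VarPro, which uses only observed data. It compares the average response over the region of a rule with the average over a larger region, formed by lifting the constraints on the variables under study. The method has since been extended to individual-level importance [9] and to unsupervised problems [10]. Its main guarantee, Theorem 3.1 of [8], is that the score of a set of noise variables tends to zero in probability. The only earlier proof we know is the original one, and our purpose is to simplify it.

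Consider a response $Y$, a feature vector $\mathbf X$ with values in $\mathcal X\subseteq\mathbb R^p$, and a real function $g$ chosen by the analyst. The target is
$$
\psi(\mathbf X)=\mathbb E(g(Y)\mid \mathbf X).
$$
Taking $g$ to be the identity gives regression, while indicators give class and survival probabilities. For $S\subseteq\{1,\dots,p\}$, the subvector of $\mathbf x$ indexed by $S$ is $\mathbf x^{(S)}$. All norms are Euclidean.

**Definition 1.1.** *The signal variables form the minimal set $\mathcal S$ for which $\psi(\mathbf x)$ is a function of $\mathbf x^{(\mathcal S)}$ alone. The remaining variables, indexed by $\mathcal N$, are noise.*

### 1.1. Contributions and outline of the paper

Our contribution is a self-contained proof of the noise consistency theorem that fits in two paragraphs. The tools are classical. The centering is the usual way of writing the error of a ratio estimator in survey sampling [4]. Separating sampling error from the variation of the target within a cell is standard for partitioning estimates [5, Chapter 6; 6, Chapter 4]. The observation that releasing noise coordinates leaves $\psi$ unchanged, and the mean value bound for $\psi$ on a region, both come from [8]. What changes is the probabilistic part of the argument.

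Section 2 recalls the score and explains why the choice of centering matters. Section 3 states the main theorem and its counterpart for signal variables. Section 4 treats external estimators and Section 5 concludes. Proofs are collected in the Appendix, where the main theorem is proved first.

## 2. The rule-based importance score

### 2.1. Regions and their releases

A rule enters the score only through its region $R\subseteq\mathcal X$, so we work with regions directly. All sets considered are measurable.

**Definition 2.1.** *The release of $R$ along $S$ is the set $R^S$ of points of $\mathcal X$ that agree with some point of $R$ in every coordinate outside $S$. Thus $R\subseteq R^S$.*

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)$. For a set $A$ of positive probability, define its count and sample average by
$$
M_n(A)=\sum_{i=1}^n I\{\mathbf X_i\in A\},\qquad
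\hat\theta_n(A)=\frac1{M_n(A)}\sum_{i=1}^n g(Y_i)I\{\mathbf X_i\in A\},
$$
with an empty average set to zero. Its region mean is
$$
\mu(A)=\mathbb E(g(Y)\mid \mathbf X\in A)=\mathbb E(\psi(\mathbf X)\mid \mathbf X\in A).
$$

As in [8], the regions $R_{n,1},\dots,R_{n,K_n}$ are deterministic. They may overlap. The weights $W_{n,k}\ge0$ sum to one and may depend on the data in any way. The VarPro score of $S$ is
$$
\Delta_n(S)=\sum_{k=1}^{K_n}W_{n,k}\,\bigl|\hat\theta_n(R_{n,k}^S)-\hat\theta_n(R_{n,k})\bigr|.
$$

### 2.2. Two ways to center a local average

The proof in [8] subtracts the constant $b(A)=\mathbb E[\psi(\mathbf X)I\{\mathbf X\in A\}]$ from all $n$ summands, which gives
$$
\hat\theta_n(A)=\frac1{M_n(A)}\sum_{i=1}^n\bigl[g(Y_i)I\{\mathbf X_i\in A\}-b(A)\bigr]+\frac{n\,b(A)}{M_n(A)}.
$$
Both terms are random, and each receives its own lemma. The first is handled by splitting over a good and a bad event. For the second, Hoeffding's inequality is used to approximate $n/M_n(A)$ uniformly by $1/\mathbb P\{\mathbf X\in A\}$. The resulting relative errors multiply the region means and must be carried through the bias calculation, which calls for an assumption on the size of $\psi$.

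Suppose instead that we subtract $\mu(A)$, and only from the observations that fall in $A$. Whenever $M_n(A)>0$,
$$
\hat\theta_n(A)=\frac1{M_n(A)}\sum_{i=1}^n\bigl[g(Y_i)-\mu(A)\bigr]I\{\mathbf X_i\in A\}+\mu(A).
\tag{1}
$$

**Key idea.** *The summands in (1) are still independent with mean zero, but the last term is now exactly the region mean. The random count therefore never has to be approximated. A lower bound is enough, and this is one of the hypotheses.*

## 3. Theory

### 3.1. Consistency for noise variables

We keep the labels of [8]. The first two conditions concern the response and the target.

**(A1)** $\sigma^2:=\mathbb E[g(Y)^2]<\infty$.

**(A2)** $\psi$ is differentiable on the connected space $\mathcal X$. Its gradient $\mathbf f$, which vanishes in the noise coordinates, satisfies for some $C_0<\infty$
$$
\|\mathbf f(\mathbf x_1)-\mathbf f(\mathbf x_2)\|\le C_0\|\mathbf x_1^{(\mathcal S)}-\mathbf x_2^{(\mathcal S)}\|,\qquad \mathbf x_1,\mathbf x_2\in\mathcal X.
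$$

The other two concern the rules and their weights.

**(A3)** Each $R_{n,k}$ has positive probability, and $\|\mathbf x_1^{(\mathcal S)}-\mathbf x_2^{(\mathcal S)}\|\le r_n$ for all $\mathbf x_1,\mathbf x_2\in R_{n,k}$, where $r_n\to0$.

**(A4)** There are points $\mathbf x_{n,k}\in R_{n,k}$ and a constant $C_2<\infty$ such that $\sum_k W_{n,k}\|\mathbf f(\mathbf x_{n,k})\|\le C_2$ for every $n$.

Both here and in [8, Appendix C], (A2) is applied through the mean value theorem on the segments joining $\mathbf x_{n,k}$ to the points of $R_{n,k}$. These segments are therefore understood to lie in $\mathcal X$, as they do whenever $\mathcal X$ or the regions are convex. This convention is tacit in [8]. It cannot simply be omitted, since the theorem would then be false (Example 1 of Appendix D).

Finally, each region must hold at least $m_n$ observations, where $m_n>0$ is deterministic. We need this only with probability tending to one:
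$$
\mathbb P\Bigl\{\min_{k\le K_n}M_n(R_{n,k})\ge m_n\Bigr\}\to1.
\tag{2}
$$

**Theorem 3.1.** *Suppose that (A1)–(A4) and (2) hold. Then for every $S\subseteq\mathcal N$,*
$$
\Delta_n(S)=O_p(\delta_n),\qquad\text{where }\ \delta_n=r_n+\frac{\sqrt{nK_n}}{m_n}.
$$
*In particular, $\Delta_n(S)\to0$ in probability if $K_n=O(\log n)$ and $m_n=n^{1/2}\gamma_n$ with $\gamma_n/\log n\to\infty$.*

The last sentence gives Theorem 3.1 of [8]. The hypotheses there also include a bound on $\sum_kW_{n,k}|\psi(\mathbf x_{n,k})|$, which we do not need, and $\mathbb E[\psi(\mathbf X)^2]<\infty$, which follows from (A1) by Jensen's inequality. The rate shows that $K_n=o(\gamma_n^2)$ is enough for consistency. For instance, regions holding $n^{3/4}$ observations permit $o(n^{1/2})$ rules, compared with $O(\log n)$ before.

### 3.2. Limiting behavior for signal variables

Identity (1) does not require $S$ to be noise, so it describes the score in general. Fix $s\in\mathcal S$ and write $R_{n,k}^s$ for the release along $\{s\}$. For $\mathbf x\in R_{n,k}^s$, let $\tilde{\mathbf x}$ be $\mathbf x_{n,k}$ with its $s$th coordinate replaced by $x^{(s)}$, and put $\psi_{n,k}^s(x^{(s)})=\psi(\tilde{\mathbf x})$. As in [8, Appendix D], part (b) below presumes that the segment from $\tilde{\mathbf x}$ to $\mathbf x$ lies in $\mathcal X$.

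**Theorem 3.2.** *Suppose that (A1)–(A4) and (2) hold.*

*(a) For every $S\subseteq\{1,\dots,p\}$,*
$$
\Delta_n(S)=\sum_{k=1}^{K_n}W_{n,k}\bigl|\mu(R_{n,k}^S)-\psi(\mathbf x_{n,k})\bigr|+O_p(\delta_n).
$$

*(b) Suppose also that either $x^{(s)}$ is bounded on $\mathcal X$, or the Lipschitz condition holds coordinatewise, meaning that $|f^{(j)}(\mathbf x_1)-f^{(j)}(\mathbf x_2)|\le C_0|x_1^{(j)}-x_2^{(j)}|$ for each $j\in\mathcal S$. Then*
$$
\Delta_n(\{s\})=\sum_{k=1}^{K_n}W_{n,k}\Bigl|\mathbb E\bigl[\psi_{n,k}^s(X^{(s)})-\psi_{n,k}^s(x_{n,k}^{(s)})\bigm|\mathbf X\in R_{n,k}^s\bigr]\Bigr|+O_p(\delta_n).
$$

Part (b) is the expansion in Theorem 3.2 of [8], without its factor $1+o_p(1)$ and without the restriction to rectangles. The Lipschitz condition in [8] is written with absolute value bars around vectors. If these are read coordinatewise, part (b) contains that theorem. If they are read as norms, the expansion can fail unless something is added, such as boundedness of $x^{(s)}$ (Example 2 of Appendix D). Theorem 3.1 and part (a) hold under either reading.

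## 4. VarPro with an external estimator

When $g(Y_i)$ is not observed, as with censored survival times, Lu and Ishwaran replace it by a fitted value $\psi_n(\mathbf X_i)$. Let $\tilde\Delta_n(S)$ be the resulting score. One further condition is used.

**(A5)** $|\psi_n-\psi|\le\tilde r_n$ on $\bigcup_kR_{n,k}^S$, where $\tilde r_n\to0$.

The following corresponds to Theorem 5.1 of [8].

**Theorem 4.1.** *If (A5) is added to their hypotheses, Theorems 3.1 and 3.2 remain true with $\tilde\Delta_n$ in place of $\Delta_n$ and $\delta_n+\tilde r_n$ in place of $\delta_n$.*

## 5. Discussion

Noise consistency of VarPro comes down to two facts. Every local average is close to its region mean, and releasing noise coordinates introduces no new values of $\psi$. With the centering (1), the first fact needs only a second moment and the assumed lower bound on the counts.

The result shares a limitation with [8]. The rules must be fixed independently of the data used for scoring, and they must shrink in the signal directions. Whether a particular tree algorithm produces such rules is a separate question, which we have not addressed.

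## Appendix A. Consistency for noise variables (proof of Theorem 3.1)

We first compare each sample average with its region mean, and then compare the two means belonging to each rule.

*Proof.* Let $A$ range over the $2K_n$ sets $R_{n,k}$ and $R_{n,k}^S$, and put
$$
U_n(A)=\sum_{i=1}^n\bigl[g(Y_i)-\mu(A)\bigr]I\{\mathbf X_i\in A\}.
$$
The summands are i.i.d. with mean zero, so
$$
\mathbb E[U_n(A)^2]=n\,\mathbb P\{\mathbf X\in A\}\operatorname{Var}(g(Y)\mid \mathbf X\in A)\le n\sigma^2.
$$
Bounding a maximum by a sum gives $\mathbb E[\max_AU_n(A)^2]\le2nK_n\sigma^2$. Now $\hat\theta_n(A)-\mu(A)=U_n(A)/M_n(A)$, and by (2) and $R_{n,k}\subseteq R_{n,k}^S$, all the denominators are at least $m_n$ with probability tending to one. Hence, by Markov's inequality,
$$
D_n:=\max_A|\hat\theta_n(A)-\mu(A)|=O_p\bigl(\sqrt{nK_n}/m_n\bigr).
\tag{3}
$$

For $\mathbf x\in R_{n,k}$, the mean value theorem gives $\psi(\mathbf x)-\psi(\mathbf x_{n,k})=(\mathbf x-\mathbf x_{n,k})'\mathbf f(\boldsymbol\xi)$ for some $\boldsymbol\xi$ between the two points. Only signal coordinates contribute, so by (A2) and (A3),
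$$
|\psi(\mathbf x)-\psi(\mathbf x_{n,k})|\le r_n\|\mathbf f(\boldsymbol\xi)\|\le r_n\bigl(\|\mathbf f(\mathbf x_{n,k})\|+C_0r_n\bigr)=:\omega_{n,k}.
\tag{4}
$$
Since $S\subseteq\mathcal N$, each point of $R_{n,k}^S$ has the same signal coordinates, and so the same value of $\psi$, as some point of $R_{n,k}$. Thus $\mu(R_{n,k})$ and $\mu(R_{n,k}^S)$ are both averages of numbers within $\omega_{n,k}$ of $\psi(\mathbf x_{n,k})$. By the triangle inequality and (A4),
$$
\Delta_n(S)\le\sum_kW_{n,k}(2D_n+2\omega_{n,k})\le2D_n+2r_n(C_2+C_0r_n)=O_p(\delta_n).
$$
Under the rates in the last sentence of the theorem, $\delta_n=r_n+\sqrt{K_n}/\gamma_n\to0$. ∎

## Appendix B. Limiting behavior for signal variables (proof of Theorem 3.2)

Bounds (3) and (4) did not use $S\subseteq\mathcal N$. They give part (a) directly, and one more application of the mean value theorem gives part (b).

*Proof.* (a) We have $|\hat\theta_n(R_{n,k}^S)-\mu(R_{n,k}^S)|\le D_n$ and $|\hat\theta_n(R_{n,k})-\psi(\mathbf x_{n,k})|\le D_n+\omega_{n,k}$. Therefore $\Delta_n(S)$ differs from the sum in (a) by at most $2D_n+r_n(C_2+C_0r_n)=O_p(\delta_n)$.

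(b) Let $T=\mathcal S\setminus\{s\}$ and $\mathbf x\in R_{n,k}^s$. Every point $\boldsymbol\xi$ of the segment from $\tilde{\mathbf x}$ to $\mathbf x$ satisfies $\xi^{(s)}=x^{(s)}$ and $\|\boldsymbol\xi^{(T)}-\mathbf x_{n,k}^{(T)}\|\le r_n$. Take $L=0$ in the coordinatewise case. Otherwise let $L$ be the diameter of the range of $x^{(s)}$ on $\mathcal X$. In both cases
$$
\|\mathbf f^{(T)}(\boldsymbol\xi)\|\le\|\mathbf f(\mathbf x_{n,k})\|+C_0(r_n+L).
$$
Among the signal coordinates, $\mathbf x$ and $\tilde{\mathbf x}$ differ only in $T$, and there by at most $r_n$ in norm. The mean value theorem yields
$$
|\psi(\mathbf x)-\psi_{n,k}^s(x^{(s)})|\le r_n\bigl[\|\mathbf f(\mathbf x_{n,k})\|+C_0(r_n+L)\bigr].
$$
By (A4), replacing $\mu(R_{n,k}^s)$ with $\mathbb E[\psi_{n,k}^s(X^{(s)})\mid\mathbf X\in R_{n,k}^s]$ therefore changes the sum in (a) by $O(r_n)$. Since $\psi(\mathbf x_{n,k})=\psi_{n,k}^s(x_{n,k}^{(s)})$, the claim follows. ∎

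## Appendix C. External estimators (proof of Theorem 4.1)

*Proof.* Let $\Delta_n^\psi(S)$ be the score computed from the responses $\psi(\mathbf X_i)$, using the same regions and weights. These responses are square integrable and have target $\psi$, so Theorems 3.1 and 3.2 apply to $\Delta_n^\psi$. By (A5), passing from $\psi$ to $\psi_n$ moves each local average by at most $\tilde r_n$. Hence $|\tilde\Delta_n(S)-\Delta_n^\psi(S)|\le2\tilde r_n$. ∎

## Appendix D. Two examples concerning the smoothness condition

These examples support the remarks on (A2) in Section 3 and play no part in the proofs above. Each uses $g(Y)=Y=\psi(\mathbf X)$ and a single region $R_n$ whose probability is of order $n^{-1/4}$. By Chebyshev's inequality, (2) holds with $m_n=n^{2/3}$, so the rate conditions of [8] are met.

**Example 1 (connectedness alone is not enough).** Take the familiar angle function on a slit annulus:
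$$
G=\{(\rho\cos\vartheta,\rho\sin\vartheta):1<\rho<3,\ 0<\vartheta<2\pi\},\qquad \mathcal X=G\times\mathbb R,\qquad\psi=\vartheta.
$$
The space $\mathcal X$ is open and connected. The signal gradient $\mathbf v(\mathbf u)=(-u_2,u_1)/\|\mathbf u\|^2$ is bounded, and
$$
\|\mathbf v(\mathbf u)-\mathbf v(\mathbf w)\|=\frac{\|\mathbf u-\mathbf w\|}{\|\mathbf u\|\,\|\mathbf w\|}\le\|\mathbf u-\mathbf w\|,\qquad \mathbf u,\mathbf w\in G.
$$
Let $(X^{(1)},X^{(2)})$ be uniform on $G$. Let $X^{(3)}=\eta\operatorname{sign}(X^{(2)})$, where $\eta$ is an independent sign equal to $1$ with probability $3/4$. Then $\mathcal N=\{3\}$. With $a_n=n^{-1/8}/2$, put
$$
R_n=\{\mathbf x\in\mathcal X:|x^{(1)}-2|\le a_n,\ |x^{(2)}|\le a_n,\ x^{(3)}>0\}.
$$
Since $\psi$ and its gradient are bounded, every printed hypothesis of Theorem 3.1 of [8] holds. However, $R_n$ straddles the slit, so the segment convention fails.

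Near the slit, $\psi$ approaches $0$ from the upper side and $2\pi$ from the lower side. The lower side has conditional probability $1/4$ in $R_n$ and $1/2$ in $R_n^{\{3\}}$. The two region means thus tend to $\pi/2$ and $\pi$. Bound (3) uses no smoothness, so $\Delta_n(\{3\})\to\pi/2$ in probability. ∎

**Example 2 (an unbounded released coordinate).** Let $\mathcal X=\mathbb R^2$ and $\psi(\mathbf x)=x^{(1)}x^{(2)}$, whose gradient is Lipschitz in norm but not coordinatewise. Let $V$ and $X^{(2)}$ be independent and uniform on $(0,1)$, and set $X^{(1)}=V/X^{(2)}$, so that $Y=V$. Take $R_n=[0,a_n]^2$ with $a_n=n^{-1/12}$, which has probability $a_n^3/2$, and let $\mathbf x_{n,1}=(0,0)$.

Conditions (A1)–(A4) hold and $\mu(R_n^{\{1\}})=\mathbb E(V)=1/2$. By Theorem 3.2(a), $\Delta_n(\{1\})\to1/2$ in probability. On the other hand $\psi_{n,1}^1\equiv0$, so the sum in Theorem 3.2(b) is zero. ∎
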